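# The Memory of Gradient Flow in Matrix Factorization: Cumulative Low-Rank Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow with infinitesimal initialization has two standard descriptions in matrix factorization. One is nuclear norm minimization, which is exact for commuting measurements. The other is the Greedy Low-Rank Learning (GLRL) of Li, Luo and Lyu, which chooses each new direction from the current gradient alone. We ask what the flow remembers of earlier gradients when the measurements do not commute. We answer exactly for block-diagonal measurements built from two anticommuting $2\times2$ matrices. For almost all such data, the flow runs a third algorithm: every block accumulates the *magnitude* of its gradient and is switched on permanently when the total reaches a threshold. This memory is costly. For a Gaussian design with $m$ rows and polynomially many blocks, exact recovery of a rank-$k$ target with well-separated eigenvalues has a sharp threshold at $k=\sqrt{\pi m/32}\,\log m$. Nuclear norm minimization reaches order $m/\log m$, and GLRL reaches $m-O(\log m)$. Every depth $L\ge3$ restores the order $m/\log m$.

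## 1 Introduction

A linear system in a positive semidefinite matrix $W$ can be solved by writing $W=UU^\top$ and running gradient flow (GF) on the squared residual. When there are many solutions, the choice among them is the implicit bias of GF. For infinitesimal initialization, Gunasekar et al. (2017) proved that the chosen solution has minimum nuclear norm if the measurement matrices commute, and conjectured the same in general. Li, Luo and Lyu (2021) disproved the conjecture and proposed GLRL. In their description, the flow visits saddles of increasing rank and leaves each one along the top eigenvector of the negative gradient.

GLRL has no memory. GF with initialization scale $\alpha$, however, spends a time of order $\log(1/\alpha)$ at each saddle, during which every unused direction is multiplied by a power of $\alpha$. Li, Luo and Lyu set this history aside through an alignment hypothesis (their Theorem 5.11). For commuting measurements, the history is a signed sum of past gradients, and this sum is the dual certificate behind the nuclear norm theorem.

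**Question 1.1.** *When the measurements do not commute but the history still matters, what does GF remember, and does this memory help it recover low-rank matrices?*

**Our Contributions.** We answer the question for a family of non-commuting measurements indexed by an arbitrary real design matrix.

1. For almost all data in the family, we determine every saddle, every plateau length and the final output of GF (Theorem 5.2). They are given by an explicit algorithm, *Cumulative Low-Rank Learning* (CLRL). We assume no alignment, incoherence or restricted isometry.
2. CLRL differs from both earlier descriptions. An arbitrarily small change of the labels can move GF from the minimum nuclear norm solution to a distant one (Example 4.1).
3. For Gaussian designs, we find the recovery threshold of GF for well-separated targets, including its constant (Theorem 5.4). It is polynomially worse than that of either description. The gap persists for geometric spectra with any fixed ratio (Theorem 5.5).
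4. Depth $L\ge3$ removes the polynomial gap (Theorem 6.1). So depth can improve the limit $\alpha\to0$ itself, as well as the speed of approach to it.

## 2 Related Works

**Commuting Measurements.** This case is the diagonal linear network, which finds a minimum $\ell_1$ solution as $\alpha\to0$ (Gunasekar et al., 2017; Woodworth et al., 2020). Its limiting trajectory was described by Berthier (2023) and Pesme and Flammarion (2023), and is closely related to the inverse scale space method of Burger et al. (2013). Pesme and Flammarion observed that it differs from GLRL. Zhao et al. (2026) continue this line and name matrix factorization as a direction for future work.

**Saddle-to-Saddle Dynamics.** Jin et al. (2023) prove incremental learning under restricted isometry. Jacot et al. (2021) treat the first escape in deep linear networks, and Yarotsky et al. (2026) obtain greedy matching from a tensor model. Closest in spirit are the Alternating Gradient Flows of Kunin et al. (2025), in which dormant neurons accumulate utility until they cross a threshold. That idea is theirs, and CLRL is the rule it suggests here. They prove convergence to their algorithm for diagonal networks. In a non-commuting model one must also show that no transition ends at the wrong saddle or leaves a dormant direction exactly misaligned. Lemma A.2 is our tool for both.

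**Recovery Guarantees.** Several analyses of small initialization ask for a sample size quadratic in the rank or sparsity (Vaškevičius et al., 2019; Stöger and Soltanolkotabi, 2021). J. Li et al. (2023) prove group-sparse recovery for a different parametrization under incoherence. These are sufficient conditions. In our model, a nearly quadratic sample size is necessary.

## 3 Background

**Notations.** We write $[k]=\{1,\dots,k\}$. For $v,w\in\mathbb C$, let $v\cdot w=\operatorname{Re}(\bar vw)$, applied entrywise if $w$ is a vector, and let $\hat w=w/|w|$. We set $\Lambda=\log(1/\alpha)$. Positive constants $c,C$ may change from line to line.

**Gradient Flow and GLRL.** GF on $\frac12f(UU^\top)$ with square $U$ gives
$$\dot W=-\nabla f(W)\,W-W\,\nabla f(W),\qquad W(0)=\alpha W_{\rm init},\quad W_{\rm init}\succ0.\tag{1}$$
In continuous time, GLRL starts from $\overline W=0$. While $-\nabla f(\overline W)$ has a positive eigenvalue, it takes a unit top eigenvector $u$, runs the equation in (1) from $\overline W+\epsilon uu^\top$, and replaces $\overline W$ by the limit. We always take $\epsilon>0$ sufficiently small.

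**Anticommuting Blocks.** For $w\in\mathbb C$, put
$$\Gamma(w)=\begin{pmatrix}\operatorname{Re}w&\operatorname{Im}w\\ \operatorname{Im}w&-\operatorname{Re}w\end{pmatrix},\qquad\text{so that}\qquad\Gamma(v)\Gamma(w)+\Gamma(w)\Gamma(v)=2(v\cdot w)I.$$
Let $A\in\mathbb R^{m\times N}$, $N\ge m$, have columns $a_1,\dots,a_N$, any $m$ of which are independent. Let $y\in\mathbb C^m$, and let $D_l$ be the diagonal matrix holding row $l$ of $A$. We study matrix sensing in dimension $2N$ with the $2m$ measurements
$$D_l\otimes\Gamma(1),\quad D_l\otimes\Gamma(\mathrm i),\qquad\text{with labels}\quad\operatorname{Re}y_l,\quad\operatorname{Im}y_l.$$
Write the $b$-th diagonal block of $W$ as $\frac12(\rho_bI+\Gamma(z_b))$, where $\rho_b\ge|z_b|$. Put $r=y-Az$ and $g=A^\top r$. The square loss is $f=\frac12\|r\|^2$, and $-\nabla f=\bigoplus_b\Gamma(g_b)$. Hence (1) yields
$$\dot z_b=2\rho_b\,g_b,\qquad\dot\rho_b=2\,g_b\cdot z_b.\tag{2}$$
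The quantity $\rho_b^2-|z_b|^2=O(\alpha^2)$ is conserved. These are the usual Lorentz coordinates for $2\times2$ matrices; see, e.g., Zhang and Peyré (2026). The *output* of GF is $\lim_{\alp\to0}\lim_{t\to\infty}z(t)$.

We identify $z$ with the matrix $\bigoplus_b\frac12(|z_b|I+\Gamma(z_b))$. Its nonzero eigenvalues are the nonzero $|z_b|$, so we call their number the *rank* of $z$. For $W_{\rm init}=I$, this matrix equals $W$ up to $O(\alpha)$. One may then also observe all entries outside the blocks, with label $0$, without changing GF or GLRL. This makes rank minimization the same as finding the sparsest $z$. Nuclear norm minimization is $\min\sum_b|z_b|$ subject to $Az=y$.

For $S\subseteq[N]$ with $|S|\le m$, let $z^S$ be the least-squares solution supported on $S$. Let $r^S,g^S,f^S$ be the corresponding values of $r,g,f$. Then $r^S=P_S^\perp y$, where $P_S$ projects onto the span of the columns in $S$.

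## 4 Warmup Examples

**One Block, Two Plateaus.** Start one block at $\alpha I$. Drive it for time $t$ by a constant unit gradient, and then for time $t$ by another one at angle $\theta$ from the first. Multiplying the matrix exponentials gives
$$\rho=2\alpha\left(\cosh^2 2t+\cos\theta\,\sinh^2 2t\right).$$
If $\theta=\pi$, the second plateau undoes the first. For every other angle, $\log(\rho/\alpha)=4t+O(1)$ as $t\to\infty$. Only exactly opposite gradients cancel, and in every other case their magnitudes add.

**Example 4.1 (Three algorithms, three answers).** Let
$$A=\begin{pmatrix}1&0&3/5&-4/5\\0&1&4/5&3/5\end{pmatrix},\qquad y=\begin{pmatrix}20\\1+\mathrm i\delta\end{pmatrix},$$
with $\delta\neq0$ small. As $\delta\to0$, the outputs tend to the following vectors.

| Method | Output | Nuclear norm |
|---|---|---|
| Nuclear norm minimization | $(77/4,\,0,\,5/4,\,0)$ | $20.5$ |
| GLRL | $(20,\,1,\,0,\,0)$ | $21$ |
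| GF | $(64/3,\,0,\,0,\,5/3)$ | $23$ |

The dual vector $(1,1/2)$ certifies the first row. The other two rows follow from Proposition 5.3 and Theorem 5.2 below, as we now check at $\delta=0$.

Both algorithms first select block 1. Blocks $2,3,4$ then have CLRL scores $0.05,\,0.64,\,0.77$ and gradient magnitudes $1,\,0.8,\,0.6$. GLRL selects block 2. The times needed to reach score 1 are $0.95$, $0.45$ and $0.23/0.6<0.39$, so CLRL selects block 4. These choices persist for small $\delta$, and the runs are regular when $\delta\ne0$.

For $\delta=0$ and $W_{\rm init}=I$, only the commuting measurements $D_l\otimes\Gamma(1)$ have nonzero residuals, and GF returns the first row. Its output is therefore discontinuous in $\delta$.

## 5 Cumulative Low-Rank Learning (CLRL)

**Algorithm 1 (CLRL).** Start with $S=\emptyset$, time $s=0$, and all scores $\sigma_b=0$. While $r^S\ne0$:

1. Let time run with $d\sigma_b/ds=|g_b^S|$ until some block $b_*\notin S$ reaches score 1.
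2. Add $b_*$ to $S$.

Return $z^S$.

The algorithm stops after $K\le m$ selections. Let $S_j$ be the set after the $j$-th selection and $s_j$ the time of that selection, with $S_0=\emptyset$ and $s_0=0$. Selected blocks have zero gradient, so their scores stay at 1. We call $1-\sigma_b$ the *slack* of block $b$.

### 5.1 Equivalence Between GF and CLRL

**Definition 5.1.** A run is *regular* if every step $(S,b_*)$, with $e=\hat g^S_{b_*}$, satisfies:

- **(R1)** the choice of $b_*$ is unique;
- **(R2)** $z_b^S\notin\mathbb Re$ for all $b\in S$;
- **(R3)** $g_b^S\notin\mathbb Re$ for all $b\notin S\cup\{b_*\}$, unless this is the last step.

These conditions involve only finitely many least-squares problems.

**Theorem 5.2.** *The run of CLRL is regular for almost every $(A,y)$. If it is regular, then for every $W_{\rm init}\succ0$:*

1. *For $j<K$ and $s\in(s_j,s_{j+1})$, as $\alpha\to0$,*
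$$z(s\Lambda/2)\to z^{S_j},\qquad\rho_b(s\Lambda/2)=\alpha^{1-\sigma_b(s)+o(1)}\quad\text{for all }b.$$
2. *The output of GF exists, equals $z^{S_K}$, and has rank $K$.*

*Proof sketch.* On a plateau, every dormant block aligns with its gradient and grows at the full rate. Since $A$ is real, the part of the loss perpendicular to $e$ is non-increasing on its own. That part is already optimal on $S\cup\{b_*\}$, so during the transition all coefficients and gradients move parallel to $e$. By (R2), no active block reaches zero. By (R3), no dormant gradient reverses. The full proof is in Appendix B. ∎

**Comparison to GLRL.** In this model GLRL is a classical algorithm.

**Proposition 5.3.** *Orthogonal matching pursuit repeatedly adds the block maximizing $|g_b^S|$. If its steps satisfy (R1) and (R2), its iterates $z^S$ are exactly the critical points visited by GLRL.*

Thus GLRL compares blocks by $|g_b|$, the commuting flow by $\left|\int g_b\,ds\right|$, and the non-commuting flow by $\int|g_b|\,ds$.

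### 5.2 The Price of Memory

Let $A$ have independent $\mathcal N(0,1/m)$ entries, with $m^2\le N\le m^{C_0}$ for a fixed $C_0$. Let $y=Az^*$, where $k\le m$ and
$$z_i^*=q^i\zeta_i\quad(i\le k),\qquad z_b^*=0\quad(b>k).$$
Here $0<q<1$, and the $\zeta_i$ are drawn independently of each other and of $A$ from a fixed density on $\mathbb C$.

*With high probability* (w.h.p.) means with probability tending to 1 as $m\to\infty$. A statement holds *w.h.p. for well-separated targets* if $\lim_{m\to\infty}\liminf_{q\to0}$ of its probability is 1. The limit $\alpha\to0$ is always taken first.

**Theorem 5.4 (Sharp threshold).** *Fix $\varepsilon\in(0,1)$ and put $k_*=\sqrt{\pi m/32}\,\log m$. W.h.p. for well-separated targets:*

1. *If $k\le(1-\varepsilon)k_*$, the output of GF is $z^*$.*
2. *If $k\ge(1+\varepsilon)k_*$, the output has rank $m$ and differs from $z^*$.*

*Proof sketch.* The next true block has a typical amount of slack. While it uses this up, the average slack shrinks by a factor of about $1-\sqrt{2/(\pi m)}$. The scores have a spread of $m^{-1/4+o(1)}$. Once the average slack falls below this spread, false blocks fill all $m$ places. The full proof is in Appendix C. ∎

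Extreme separation is not needed for failure.

**Theorem 5.5 (Any fixed ratio).** *Fix $q\in(0,1)$ and let the $\zeta_i$ be standard complex Gaussians. If $k/(\sqrt m\log^2m)\to\infty$, then w.h.p. the output of GF has rank $m$ and differs from $z^*$.*

The following comparisons adapt standard arguments: the certificate of Fuchs (2004), greedy recovery of rapidly decaying signals (Davenport and Wakin, 2010), and the exact recovery condition of Tropp (2004).

**Proposition 5.6.** *There is an absolute constant $c>0$ such that:*

1. *For any $q$, nuclear norm minimization recovers $z^*$ w.h.p. if $k\le cm/\log N$.*
2. *GLRL recovers $z^*$ w.h.p. for well-separated targets if $k\le m-32\log N$.*
3. *If $k\le\sqrt m$, then w.h.p. GF recovers almost every target supported on $[k]$.*

## 6 Benefits of Depth: A View from CLRL

Keep the same loss, and run GF on $W=U_1\cdots U_L$ from the balanced initialization
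$$U_1=\dots=U_{L-1}=(\alpha/2)^{1/L}I,\qquad U_L=(\alpha/2)^{1/L}\,I_N\otimes\Gamma(1).$$
By Arora et al. (2018),
$$\dot W=-\sum_{l=0}^{L-1}(WW^\top)^{l/L}\,\nabla f(W)\,(W^\top W)^{(L-1-l)/L}.$$
This equation preserves the form $W=\frac12\bigoplus_b\Gamma(z_b)$. After a constant rescaling of time, it reads
$$\dot z_b=2|z_b|^{1+p}g_b,\qquad z_b(0)=\alpha,\qquad p=1-2/L.\tag{3}$$
For $L=2$ this is (2) with $\rho_b=|z_b|$, and Theorem 5.4 still applies (Remark B.1).

**Theorem 6.1.** *Suppose that $|\arg\zeta_i|\le\pi/3$ almost surely. There is an absolute constant $c>0$ such that, for every $L\ge3$ and $k\le cm/\log N$, the output of (3) is $z^*$ w.h.p. for well-separated targets.*

**Why does depth help?** At depth two, a dormant block turns in time $O(1)$ and needs time of order $\Lambda$ to grow. It therefore turns towards every gradient it sees. At larger depth, turning and growing both take time of order $\alpha^{-p}$. A weak gradient cannot turn the block, so successive contributions cancel as in a random walk. Appendix D gives the proof.

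## 7 Conclusion and Future Directions

For anticommuting blocks, GF remembers the magnitudes of past gradients and forgets their directions. This makes it a polynomially weaker recovery method than either nuclear norm minimization or GLRL.

Our measurements are structured, so the results do not contradict the expectation that GLRL describes generic measurements. The lower bounds concern exact recovery of targets with exponentially large condition number, and do not assert a large Frobenius error. A natural next case is a complex design $A$, which describes linear convolutional networks in the Fourier domain. Our transition lemma does not apply there.

## A Preliminary Lemmas

In Appendices A and B the data are fixed, constants may depend on them, and limits are as $\alpha\to0$.

Both (2) and (3) have the form $\dot z_b=\kappa_bg_b$ with real $\kappa_b\ge2|z_b|^{1+p}$, where $p=0$ for (2). Thus $\dot r=-A\operatorname{diag}(\kappa)A^\top r$. The matrix $A\operatorname{diag}(\kappa)A^\top$ is real and positive semidefinite, so
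$$\dot f=-\sum_b\kappa_b|g_b|^2,\qquad\|v\cdot r(t)\|\text{ is non-increasing for every }v\in\mathbb C.\tag{4}$$
In particular, $g$ is bounded uniformly in $t\ge0$ and $\alpha\le1$.

**Lemma A.1 (Plateau).** *If $f(z)\le f^S+o(1)$ and $|z_b|\le\delta\le1$ for all $b\notin S$, then $\|z-z^S\|\le C\sqrt\delta+o(1)$.*

*Proof.* The restriction $z'$ of $z$ to $S$ satisfies $\|y-Az'\|\le\|r^S\|+C\delta+o(1)$. Now use
$$\|y-Az'\|^2=\|r^S\|^2+\|A(z'-z^S)\|^2$$
and the independence of the columns in $S$. ∎

**Lemma A.2 (Transition).** *Let $(S,b_*)$ satisfy $\gamma:=|g_{b_*}^S|>0$ and (R2). Put $S^+=S\cup\{b_*\}$, $e=\hat g_{b_*}^S$ and $v=\mathrm ie$. Then $v\cdot z^{S^+}=v\cdot z^S$, and $z^{S^+}$ has support exactly $S^+$.*

*Suppose further that $\tau,\theta$ depend on $\alpha$ and satisfy:*

- *$z(\tau)\to z^S$ and $x_0:=e\cdot z_{b_*}(\tau)>0$;*
- *$\theta-\gamma^{-1}\int_{x_0}^1x^{-1-p}\,dx\to\infty$;*
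- *all $z_b$ with $b\notin S^+$ are $o(1)$ uniformly on $[\tau,\tau+\theta]$.*

*Then $v\cdot g(t)=v\cdot g^S+o(1)$ uniformly on this interval, and $z(\tau+\theta)\to z^{S^+}$.*

*Proof.* The real vector $v\cdot r^S$ is orthogonal to every column in $S^+$. So $v\cdot z^S$ is the least-squares solution on $S^+$ for the labels $v\cdot y$, which gives $v\cdot z^{S^+}=v\cdot z^S$. The entries on $S$ are nonzero by (R2). The entry at $b_*$ is nonzero because $\gamma>0$.

By (4), $\|v\cdot r(t)\|\le\|v\cdot r^S\|+o(1)$ for $t\ge\tau$. Apply Lemma A.1 with labels $v\cdot y$ and support $S^+$. It gives $v\cdot z(t)=v\cdot z^S+o(1)$ throughout the interval, and hence the claim about $g$. By (R2), also $|z_b(t)|\ge c$ there for all $b\in S$.

By Lemma A.1, we can fix a small $\delta>0$ such that $|g_{b_*}(t)-g_{b_*}^S|\le\gamma/2$ while $|z_{b_*}|\le\delta$. During this period, $x=e\cdot z_{b_*}$ satisfies $\dot x\ge\gamma x^{1+p}$. So $|z_{b_*}|$ reaches $\delta$ within time $\gamma^{-1}\int_{x_0}^1x^{-1-p}dx$. Over the same period, $\dot f\le-\frac\gamma2|\dot z_{b_*}|$. Consequently $f\le f^S-\gamma\delta/4$ from then on.

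Restricting $z$ to $S$ shows that $\|r\|\ge\|r^S\|-C|z_{b_*}|-o(1)$. Hence $|z_{b_*}|\ge c$ for the rest of the interval. All $\kappa_b$ with $b\in S^+$ are now bounded below. Since $P_{S^+}^\perp r=r^{S^+}+o(1)$,
$$\dot f\le-c\|P_{S^+}r\|^2=-2c\,(f-f^{S^+})+o(1).$$
The remaining time tends to infinity, so $f\le f^{S^+}+o(1)$ at time $\tau+\theta$. Lemma A.1 finishes the proof. ∎

**Lemma A.3 (Ending).** *If $z(t_\alpha)\to z^S$ for some times $t_\alpha$, and $r^S=0$, then the output is $z^S$.*

*Proof.* We use the argument of Li, Luo and Lyu's Theorem 5.8. The loss $\mathcal L$ is a nonnegative polynomial in the factors. By the Łojasiewicz (1965) inequality and compactness, on any ball we have $\|\nabla\mathcal L\|\ge c\mathcal L^\vartheta$ wherever $\mathcal L$ is small, for some $\vartheta\in(0,1)$.

The factors are bounded at $t_\alpha$, by the conservation law in (2) or by balancedness in (3). While the flow stays in a slightly larger ball, its length after $t_\alpha$ is at most $C\mathcal L(t_\alpha)^{1-\vartheta}=o(1)$. It therefore stays in that ball and converges within distance $o(1)$. ∎

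**Lemma A.4 (Genericity).**

1. *The run is regular for almost every $(A,y)$.*
2. *For almost every $(A,z^*)$ with $z^*$ supported on $[k]$ and $y=Az^*$, the run has no ties, and (R2) holds for every $S\subseteq[k]$ and every $b_*$ with $g_{b_*}^S\neq0$. Moreover, the run is regular if it selects only blocks of $[k]$, or if it leaves at least two blocks of $[k]$ unselected.*

*Proof.* **Ties.** Fix $b$ and replace $a_b$ by $\lambda a_b$. In case 2, also replace $z_b^*$ by $z_b^*/\lambda$. This preserves $y$. Until $b$ is selected, the run agrees with the run in which $b$ is barred from selection, which does not depend on $\lambda$. At the $j$-th selection time of the barred run, block $b$ has score $\lambda\Psi_j$, with $\Psi_j$ independent of $\lambda$. A first tie involving $b$ requires $\lambda\Psi_j=1$ for some $j\le m$. By Fubini's theorem, ties have measure zero.

**Collinearity.** Each $z_b^S$ and $g_b^S$ is a linear form, with real coefficients, in $y$ (case 1) or in $z^*$ (case 2). Two linearly independent forms take non-collinear values almost everywhere. So it suffices to check independence.

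In case 1, the coefficient vector of $z_b^S$ is a nonzero vector in the range of $P_S$. That of $g_b^S$ is $P_S^\perp a_b$. The latter vectors, for $b\notin S$, are nonzero if $|S|<m$ and pairwise independent if $|S|\le m-2$. This proves (R2) and (R3).

In case 2, if $b\in S\cap[k]$, then $z_b^*$ occurs in $z_b^S$ but not in $g_{b_*}^S$. This gives (R2) for $b$. Now suppose that $[k]\setminus S$ contains two indices $i,i'$, labelled so that $i\ne b_*$. The minor of the coefficients of $z_i^*,z_{i'}^*$ in two forms is a rational function of $A$. To see that it is not identically zero, take the columns in $S$ orthonormal.

- For $z_b^S$ and $g_{b_*}^S$, take $a_i=a_b$, and let $a_{i'}=a_{b_*}$ be a unit vector orthogonal to the columns in $S$.
- For $g_b^S$ and $g_{b_*}^S$ with $|S|\le m-2$, take the columns indexed by $\{b,b_*,i,i'\}$ pairwise independent in one plane orthogonal to the columns in $S$.

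These cases cover every step of the two kinds of run in the statement. ∎

## B Proofs for the Limiting Trajectory

**Proof of Theorem 5.2.** Genericity is Lemma A.4. Put $\omega_b=z_b/\rho_b$, so that $|\omega_b|\le1$. From (2),
$$\dot\omega_b=2\big(g_b-(g_b\cdot\omega_b)\omega_b\big),\qquad\tfrac d{dt}\log\rho_b=2\,g_b\cdot\omega_b.\tag{5}$$
We construct times $t_j=s_j\Lambda/2+o(\Lambda)$ such that:

- **(a)** $z(t_j)\to z^{S_j}$;
- **(b)** $\Lambda^{-1}\log\rho_b(t_j)\to\sigma_b(s_j)-1<0$ for $b\notin S_j$;
- **(c)** $\liminf\hat g_b^{S_j}\cdot\omega_b(t_j)>-1$ whenever $g_b^{S_j}\ne0$.

For $j=0$, take $t_0=0$. Since $W_{\rm init}\succ0$, we have $\rho_b(0)=\Theta(\alpha)$, and $\omega_b(0)$ is a fixed point of the open unit disc. Now suppose (a)–(c) hold for some $j<K$, and write $S=S_j$.

*The plateau.* Let $\tau$ be the first time after $t_j$ at which $\rho_b=1/\Lambda$ for some $b\notin S$, capped at $(s_{j+1}+1)\Lambda/2$. By (4) and Lemma A.1, $z=z^S+o(1)$ and $g=g^S+o(1)$ uniformly on $[t_j,\tau]$.

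If $g_b^S\ne0$, then by (5) the alignment $\psi=\hat g_b^S\cdot\omega_b$ satisfies
$$\dot\psi=2|g_b^S|(1-\psi^2)+o(1).$$
By (c), for each $\delta>0$ and small $\alpha$, $\psi$ exceeds $1-\delta$ after a bounded time and stays above it. Integrating (5) gives, uniformly on $[t_j,\tau]$,
$$\log\rho_b(t)=\log\rho_b(t_j)+2|g_b^S|(t-t_j)+o(\Lambda).$$
This also holds if $g_b^S=0$. By (b) and (R1), $\tau=s_{j+1}\Lambda/2+o(\Lambda)$, and the block reaching $1/\Lambda$ is the block $b_*$ chosen by CLRL. This proves assertion 1 on $(s_j,s_{j+1})$. Since $\tau-t_j\to\infty$, we also have $\omega_b(\tau)\to\hat g_b^S$ whenever $g_b^S\neq0$.

*The transition.* Set $t_{j+1}=\tau+\sqrt\Lambda$. On $[\tau,t_{j+1}]$, each $\log\rho_b$ changes by $O(\sqrt\Lambda)$. So the blocks outside $S_{j+1}$ remain $o(1)$, and (b) holds at $j+1$. Moreover, $e\cdot z_{b_*}(\tau)\ge1/(2\Lambda)$. Lemma A.2 with $\theta=\sqrt\Lambda$ gives (a).

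If $j+1=K$, then (c) is vacuous. Otherwise, fix $b\notin S_{j+1}$. By (R3), we can choose $v=\pm\mathrm ie$ with $v\cdot g_b^S>0$. Then $v\cdot z_b(\tau)>0$, and by Lemma A.2 this quantity increases throughout the transition. Thus $v\cdot\omega_b(t_{j+1})>0$.

The same lemma gives $v\cdot g_b^{S_{j+1}}=v\cdot g_b^S>0$. Hence $\omega_b(t_{j+1})$ stays a fixed distance from $-\hat g_b^{S_{j+1}}$. As $|\omega_b|\le1$, this proves (c).

Finally, Lemma A.3 at $t_K$ identifies the output, and Lemma A.2 gives its rank. ∎

**Remark B.1.** The initialization was used only to verify (a)–(c) at $j=0$. They also hold for $\rho_b(0)=z_b(0)=\alpha$, provided no $g_b^\emptyset$ is a negative real number. This is almost surely the case in the model of Section 5.2.

**Proof of Proposition 5.3.** The eigenvalues of $\Gamma(g_b)$ are $\pm|g_b|$. So GLRL perturbs the block $b_*$ maximizing $|g_b^S|$ to $z_{b_*}=\epsilon e$, $\rho_{b_*}=\epsilon$. The matrix stays block diagonal with $\rho_b=|z_b|$, and the blocks outside $S^+$ stay zero.

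For small $\epsilon$, the loss starts below $f^S$. As in Lemma A.2, this keeps $z_{b_*}$ away from zero. By (4), $(\mathrm ie)\cdot z$ is constant, which keeps the blocks in $S$ away from zero. Hence $\dot f\le-c(f-f^{S^+})$, and the phase converges to $z^{S^+}$. ∎

## C Proofs for Gaussian Designs

Limits are now as $m\to\infty$. Put $\mu=\sqrt{2/\pi}$ and $\eta=m^{-1/3}$. We use two standard facts.

**(G1)** For $i\le k$, write $P_{[i-1]}^\perp a_i=h_iu_i$ with $h_i>0$ and $\|u_i\|=1$. For $b>i$, put $\xi_{bi}=\sqrt m\,a_b^\top u_i$. Conditioning on one column at a time shows that all $h_i$ and $\xi_{bi}$ are independent, with $mh_i^2\sim\chi^2_{m-i+1}$ and $\xi_{bi}\sim\mathcal N(0,1)$. W.h.p., all $\xi_{bi}^2\le6\log N$ and all $\|a_b\|\le1+\eta$.

**(G2)** Let $x_1,\dots,x_n$ be independent standard Gaussians in $\mathbb R^m$. Let $0\le\varphi\le2$, and let $F$ be 1-Lipschitz with $F(0)=0$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give
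$$\mathbb E\sup_{\|u\|=1}\Big|\frac1n\sum_b\varphi(x_b)F(u^\top x_b)-\mathbb E\,\varphi(x_1)F(u^\top x_1)\Big|\le C\sqrt{m/n}.$$
For $n\ge m^2/2$, the supremum is therefore at most $\eta$ w.h.p.

### C.1 Reduction to a Race

Define a *race* with stages $i=1,\dots,k$, starting from $S=\emptyset$ and zero scores. In stage $i$, while $i\notin S$ and $|S|<m$, scores grow at the rates $|a_b^\top P_S^\perp a_i|$. A block joins $S$ on reaching score 1. The stage is *completed* when $i\in S$. The race *fails* if $|S|=m$ while $i\notin S$.

Almost surely the race has no ties. Indeed, the scaling argument of Lemma A.4 applies, since rescaling the driving vector $P_S^\perp a_i$ changes only the speed of a stage.

If $i=\min([k]\setminus S)$, then
$$g_b^S=q^i\zeta_i\big(a_b^\top P_S^\perp a_i+O(q)\big).$$
Score increments depend only on ratios of the rates. By induction, for almost every $(A,\zeta)$ and all small $q$, CLRL makes the same selections as the race. By Lemma A.4 and Theorem 5.2, Theorem 5.4 reduces to two claims, each holding w.h.p.:

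- Below the threshold, the race selects exactly $1,\dots,k$.
- Above the threshold, it fails with at least two of these blocks unselected.

### C.2 Below the Threshold

Define recursively
$$d_{bi}=1-\sum_{l<i}\beta_l|\xi_{bl}|\quad(b\ge i),\qquad\beta_i=\frac{\max(d_{ii},0)}{\sqrt m\,h_i},\qquad\bar d_i=1-\mu\sum_{l<i}\beta_l.$$
If the first $i-1$ stages select only $1,\dots,i-1$, then $d_{bi}$ is the slack of $b$ at the start of stage $i$. Indeed, such a stage $l$ lasts $d_{ll}/h_l^2$, and the rate of $b$ in it is $h_l|\xi_{bl}|/\sqrt m$.

W.h.p., $h_i=1+o(1)$ uniformly in $i\le k$, so $\beta_i\le2/\sqrt m$. The weights $\beta_l$ with $l<i$ depend only on $a_1,\dots,a_{i-1}$. Conditional Gaussian concentration and a union bound give, w.h.p., for all $i\le k+1$ and $b\ge i$,
$$|d_{bi}-\bar d_i|\le2\sqrt{6k\log N/m}\le m^{-1/4+o(1)}.$$
As long as $\bar d_i\ge m^{-(1-\varepsilon/2)/4}$, it follows that $d_{ii}=(1+o(1))\bar d_i$. Thus
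$$\bar d_{i+1}=\Big(1-\frac{\mu+o(1)}{\sqrt m}\Big)\bar d_i.\tag{6}$$
Since $\mu k_*/\sqrt m=\frac14\log m$, induction gives $\bar d_i\ge m^{-(1-\varepsilon)/4-o(1)}$ for all $i\le k+1$. All $d_{bi}$ are therefore positive. Scores are monotone, so each stage $i$ selects only block $i$. ∎

### C.3 Above the Threshold

At every moment of the race, there is a finite measure $\nu$ on the unit sphere, increasing with time, such that
$$\sigma_b=\int|a_b^\top u|\,d\nu(u)\qquad\text{for all }b.$$
This includes selected blocks, because later driving vectors are orthogonal to their columns. Let $|\nu|$ be the total mass, and let $\Delta=\frac1N\sum_b(1-\sigma_b)$ be the average slack. By (G1) and (G2), w.h.p.,
$$\max_b\|a_b\|\le1+\eta,\qquad\sup_{\|u\|=1}\Big|\frac{\sqrt m}N\sum_b|a_b^\top u|-\mu\Big|\le\eta.\tag{7}$$

**Step 1: w.h.p., $\Delta\ge cm^{-1/4}$ throughout the race.** Let $\ell=\lfloor\sqrt m\rfloor$ and $V=\operatorname{span}(a_1,\dots,a_\ell)$. By Section C.2 and (6), w.h.p. the first $\ell$ stages give
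$$\nu(V)/\sqrt m\ge\sum_{l\le\ell}\beta_l=(1-e^{-\mu})/\mu+o(1).$$

Condition on $a_1,\dots,a_\ell$. For a standard Gaussian $x$, let $\chi$ be the norm of its projection onto $V$, and let $M$ be the median of $\chi$. Put $\varphi(x)=2\cdot\mathbf 1\{\chi\ge M\}$, which has mean 1.

Write $x=\chi\theta+x'$, where $\theta$ is uniform on the unit sphere of $V$, $x'\perp V$, and the three variables are independent. The function $t\mapsto\mathbb E|u^\top(t\theta+x')|$ is even and convex, hence nondecreasing for $t\ge0$. Chebyshev's association inequality gives
$$\mathbb E\,\varphi(x)|u^\top x|\ge\mu\qquad\text{for every unit }u.$$
For a unit $u\in V$ we have more:
$$\mathbb E\,\varphi(x)|u^\top x|=\mu\Big(1+\frac{\mathbb E|\chi-M|}{\mathbb E\chi}\Big)\ge\mu+c\,\ell^{-1/2},$$
because $\chi-\sqrt\ell$ converges in law to $\mathcal N(0,1/2)$.

Apply (G2) to the columns $b>\ell$. W.h.p. the average of $\varphi(\sqrt m\,a_b)$ over these columns is also at most $1+\eta$. Since $\sigma_b\le1$, at the end of the race
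$$1+\eta\ge\frac1{N-\ell}\sum_{b>\ell}\varphi(\sqrt m\,a_b)\,\sigma_b\ge\frac{(\mu-\eta)|\nu|+c\,\ell^{-1/2}\nu(V)}{\sqrt m}.$$
By (7), $(\mu-\eta)|\nu|/\sqrt m\ge1-\Delta-O(\eta)$. Hence $\Delta\ge cm^{-1/4}-O(\eta)$ at the end. As $\Delta$ is non-increasing, Step 1 follows.

**Step 2: completed stages shrink $\Delta$ geometrically.** Condition on the unordered set of columns, assuming it satisfies (7). The ordering of the columns is uniformly random. Reveal which column is $a_i$ only at the start of stage $i$; earlier stages do not use this information.

Let $\Delta_i$ be the average slack after stage $i$. If the first $i-1$ stages were completed, all revealed columns have slack zero. So the slack $d\le1$ of the newly revealed column has conditional mean at least $\Delta_{i-1}$.

Completing stage $i$ increases $|\nu|$ by at least $d/(1+\eta)$. By (7), this lowers $\Delta$ by at least $\gamma d$, where
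$$\gamma=\frac{\mu-\eta}{(1+\eta)\sqrt m}.$$
Let $Y_i=\Delta_i$ if stages $1,\dots,i$ are completed and $\Delta_i\ge\gamma$, and let $Y_i=0$ otherwise. If $Y_{i-1}=0$, then $Y_i=0$. If $Y_{i-1}>0$, then $Y_i\le Y_{i-1}-\gamma d$; this holds even when $Y_i=0$, because the right side is nonnegative. Therefore $\mathbb EY_i\le(1-\gamma)^i$.

For $k'=\lceil(1+\varepsilon/2)k_*\rceil<k$, this bound is $o(m^{-1/4})$. By Markov's inequality and Step 1, w.h.p. the race fails at some stage $i\le k'$.

At that moment $a_k$ is still unrevealed, so it has been selected with probability at most $m/(N-k')=o(1)$. Thus w.h.p. both $i$ and $k$ are unselected. This proves Theorem 5.4. ∎

### C.4 Proof of Theorem 5.5

For fixed $q$, later true blocks are no longer exchangeable with false ones. We recover approximate exchangeability by hiding a swap inside two larger unselected blocks. Let $R(s)$ be the integral of the residual norm of CLRL from time $s$ to the end of the run.

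**Step 1: a good event.** W.h.p. all of the following hold. Call this event $G$.

- **(i)** All $\|a_b\|\le2$, all $|\zeta_i|\le N$, and $|\operatorname{Im}(\bar\zeta_i\zeta_{i'})|\ge N^{-3}$ for $i\ne i'$.
- **(ii)** For every set $H$ of at least $N/2$ blocks and every $r\in\mathbb C^m$, we have $\sum_{b\in H}|a_b^\top r|\ge cN\|r\|/\sqrt m$.
- **(iii)** Immediately after each selection, every unselected block has slack at least $N^{-7}$.

Item (i) is a union bound. For (ii), apply (G2) with $F(x)=\min(|x|,0.1)$. The empirical mean is at least $0.09$, and the blocks outside $H$ contribute at most $0.05$. Use this for the larger of the real and imaginary parts of $r$.

For (iii), let $B$ be the event that (i) holds and a fixed block $b$ violates (iii). Apply the scalings from Lemma A.4 with $\lambda=(1-N^{-7})^t$, for $t=1,\dots,N^3$. Every point lies in at most $m$ of the images of $B$, since each $\Psi_j$ accounts for at most one $t$. By (i) and $|\lambda-1|\le N^{-4}$, each image has probability at least $\Pr(B)/2$. Thus $\Pr(B)\le2m/N^3$, and we sum over $b$.

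Call a block *high* at time $s$ if at least $N/2$ blocks have slack no larger than its own. No block can gain more than its slack after time $s$. So by (ii), a high block has slack at least $cR(s)/\sqrt m$. In particular, $R(0)\le C\sqrt m$.

**Step 2: there are few costly rounds.** Put
$$n=3+\lceil16\log N/\log(1/q)\rceil,\qquad J=\lfloor k/n\rfloor.$$
Let $\tau_j$ be the first time at which only two blocks of $[jn]$ remain unselected, or $\infty$ if there is none. These times are nondecreasing in $j$. For $1\le j<J$, the *probes* of round $j$ are the last three blocks of $[(j+1)n]$. The round is *costly* if $\tau_j<\infty$ and all three probes are high at $\tau_j$.

Suppose that $G$ holds, round $j$ is costly, and $\tau_{j+1}<\infty$. Some probe is selected between $\tau_j$ and $\tau_{j+1}$. Its gain in this period is at most $2(R(\tau_j)-R(\tau_{j+1}))$. Therefore
$$R(\tau_{j+1})\le(1-c/\sqrt m)\,R(\tau_j),\qquad R(\tau_j)\ge N^{-7}/2.$$
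On $G$, there are consequently at most $C\sqrt m\log N$ costly rounds.

**Step 3: a round that is reached is often costly.** Let $E_j$ be the event that $\tau_j<\infty$ and, at $\tau_j$, each of the blocks $N-2,N-1,N$ has slack at least as large as that of $2N/3$ blocks. The columns outside $[k]$ are exchangeable, so $\Pr(E_j)\ge\Pr(\tau_j<\infty)/30$ for large $m$.

Define a map on $E_j\cap G$ as follows. Let $b,b'$ be the two blocks of $[jn]$ unselected at $\tau_j$. Swap the three probe columns with columns $N-2,N-1,N$. This changes $Az^*$ by at most $12Nq^{(j+1)n-2}$. Then restore $y$ by adding real vectors to $a_b$ and $a_{b'}$. By (i), these vectors are unique and have norm at most $12N^5q^{n-2}\le N^{-10}$.

Along the old run, the scores of $b,b'$ change by at most $N^{-10}R(0)<N^{-7}$. By (iii), both remain unselected. The new run therefore agrees with the old one until $\tau_j$, up to the relabelling, and its round $j$ is costly.

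For fixed $\zeta,b,b'$, the map is a permutation of columns followed by a shear, so it preserves volume. The pair $b,b'$ can be read from the image, so the map is injective. It multiplies the Gaussian density by at least $1/2$. Hence
$$\Pr(\text{round }j\text{ is costly})\ge\tfrac1{60}\Pr(\tau_J<\infty)-\Pr(G^c).$$

Sum over $j$ and compare with Step 2. This gives
$$\Pr(\tau_J<\infty)\le C\sqrt m\log N/J+o(1)=o(1).$$
So w.h.p. the run leaves at least three true blocks unselected. Almost surely, $r^S\ne0$ whenever $|S|<m$ and $[k]\not\subseteq S$, so such a run has $m$ steps. Lemma A.4 and Theorem 5.2 finish the proof. ∎

### C.5 Proof of Proposition 5.6

Let $B=(a_1,\dots,a_k)$, with pseudoinverse $B^+$. In parts 1 and 3, $k=o(m)$, so w.h.p. all singular values of $B$ are $1+o(1)$.

1. Put $v=(B^+)^\top(\hat z_i^*)_{i\le k}$. Then $a_i^\top v=\hat z_i^*$ for $i\le k$, and $\|v\|\le2\sqrt k$. By independence, w.h.p. $\max_{b>k}|a_b^\top v|\le C\sqrt{k\log N/m}<1$. Thus $v$ certifies that $z^*$ is the unique minimizer.

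2. As $q\to0$, matching pursuit selects $i$ at step $i$ if $mh_i^2>\max_{b>i}\xi_{bi}^2$. W.h.p. this holds for all $i\le m-32\log N$, by (G1) and the bound $\Pr(\chi_n^2\le n/2)\le e^{-n/16}$. Apply Lemma A.4 and Proposition 5.3.

3. While $S\subseteq[k]$, the residual lies in the complex span of $B$. So $g_b^S=\sum_{i\le k}(B^+a_b)_i\,g_i^S$, and hence $\sigma_b\le\|B^+a_b\|_1$. Gaussian concentration gives, w.h.p.,
$$\max_{b>k}\|B^+a_b\|_1\le(\mu+o(1))\,k/\sqrt m+C\sqrt{k\log N/m}<1.$$
No false block is selected. Apply Lemma A.4 and Theorem 5.2. ∎

## D Proof for Deep Matrix Factorization

Here $1/3\le p<1$. For $x\in\mathbb C$, consider the equation $w'=|w|^{1+p}x$. Let $\Theta(w,x)$ be its time-one map. If $x\cdot w>0$, the solution moves along a ray and blows up at time
$$T(w,x)=|x|^{-1}\int_0^\infty|w+t\hat x|^{-1-p}\,dt.$$
Starting from $w_b^{(0)}=1$, define
$$T_i=T\big(w_i^{(i-1)},g_i^{[i-1]}\big),\qquad w_b^{(i)}=\Theta\big(w_b^{(i-1)},\,T_i\,g_b^{[i-1]}\big)\quad(b>i).$$
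Call this recursion *clean* if, for every $i\le k$, we have $g_i^{[i-1]}\cdot w_i^{(i-1)}>0$ and all $w_b^{(i)}$ are defined.

**Step 1: a clean recursion implies recovery.** Fix the data. By Lemma A.4, we may assume (R2) for every pair $([i-1],i)$. Suppose inductively that, at some time depending on $\alpha$,
$$z\to z^{[i-1]},\qquad z_b/\alpha\to w_b^{(i-1)}\quad(b\ge i).$$
In the time variable $2\alpha^pt$, the quantity $w_b=z_b/\alpha$ solves $w_b'=|w_b|^{1+p}g_b$. While the $w_b$ with $b\ge i$ are bounded, Lemma A.1 gives $g=g^{[i-1]}+o(1)$. So they converge to the constant-gradient solutions on every interval $[0,T']$ with $T'<T_i$.

Let $T'$ increase to $T_i$ slowly enough as $\alpha\to0$. At the corresponding time $\tau$, with $e=\hat g_i^{[i-1]}$,
$$z\to z^{[i-1]},\qquad e\cdot z_i/\alpha\to\infty,\qquad z_b/\alpha\to w_b^{(i)}\quad(b>i).$$
The integral in Lemma A.2 is then $o(\alpha^{-p})$, so we may choose $\theta=o(\alpha^{-p})$. Over this duration, each $z_b/\alpha$ with $b>i$ changes by $o(1)$. Lemma A.2 completes the induction, and Lemma A.3 gives the output $z^*$.

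**Step 2: the recursion is clean w.h.p.** Condition on $\zeta$. In the notation of (G1), as $q\to0$ the recursion tends to
$$w_b^{(i)}=\Theta\big(w_b^{(i-1)},\,\hat\zeta_iv_i\xi_{bi}\big),\qquad v_i=\frac{T(w_i^{(i-1)},\hat\zeta_i)}{\sqrt m\,h_i}.$$
Cleanness is an open condition on the normalized gradients $q^{-i}g^{[i-1]}$, so it suffices to treat this limit. W.h.p., all $h_i\ge1/2$ and all $\xi_{bi}^2\le6\log N$.

Stop at the first step at which some $|w_b^{(i)}-1|$ exceeds $1/4$. Up to and including that step, $\hat\zeta_i\cdot w_i^{(i-1)}\ge1/4$. Hence
$$T(w_i^{(i-1)},\hat\zeta_i)\le4^p/p\le12,\qquad v_i\le24/\sqrt m.$$
Each step is therefore defined, and uniformly in $p$,
$$w_b^{(i)}-w_b^{(i-1)}=|w_b^{(i-1)}|^{1+p}\,\hat\zeta_iv_i\,\xi_{bi}+O(\log N/m).$$
The coefficient of $\xi_{bi}$ is $O(m^{-1/2})$. It is determined by the $h_l$ and by the variables $\xi_{b'l}$ with $l<i$. By (G1), the stopped sums of the leading terms are martingales with conditionally Gaussian increments. A union bound gives, w.h.p., for all $b$ and all steps up to the stop,
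$$|w_b^{(i)}-1|\le C\sqrt{k\log N/m}+Ck\log N/m.$$
For $k\le cm/\log N$ with $c$ small, the right side is less than $1/4$. The stop never occurs, and the recursion is clean. This proves Theorem 6.1. ∎
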